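# HOW MANY MODALITIES MUST INTERACT: THE LIMITS OF THE MULTI-MODAL STRUCTURE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper examines how well the consensus clusters of a multi-modal graph can be expressed through the bottom eigenvectors of its modalities. A recent structure theorem asserts that linear combinations approximate every normalized cluster indicator with squared error at most $\gamma=\sum_i k_i/\Upsilon_i$, where modality $i$ has $k_i$ clusters and gap $\Upsilon_i$. That assertion is false. We ask what holds for sums of arbitrary functions of $d$ modalities each.

We consider weighted regular graphs on $n$ vertices, with any number of modalities and at most $k$ consensus clusters, each of size at least $n/(2k)$. Let $\Lambda(k,d)\cdot\gamma$ be the best possible error bound. We prove that $\Lambda(k,d)$ is infinite exactly when $d<\lfloor\log_2k\rfloor$, equals $k^{3\pm o(1)}$ when $2\log_2k\le d\le k^{o(1)}$, and first reaches its minimum $\Theta(k)$ at $d=\Theta(\sqrt k)$. The cubic upper bound comes from an interpolation theorem: any $k$ points of the Boolean cube have Lagrange polynomials of degree $\lceil2\log_2k\rceil$ that are bounded by $2k+1$ on the whole cube.

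## 1 INTRODUCTION

Spectral clustering is usually explained by a structure theorem: in a well-clustered graph, the indicator vector of every cluster is close to the span of the bottom eigenvectors. Anonymous (2027) proposes an extension to several graphs, or modalities, on one vertex set. There the objects of interest are the *consensus clusters*, the non-empty intersections of optimal clusters taken one from each modality. Theorem 1(1) of that paper states that the normalized indicator of each consensus cluster is within squared distance $\gamma$ of the joint span of the modalities' bottom eigenvectors.

Intersection is not a linear operation, and the statement already fails for two modalities. A correct version must let the modalities interact. Multiplying the embeddings of all modalities is one remedy, but the resulting dimension is exponential in their number. How many modalities have to interact at once, and what is lost by using few?

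We say that a vector has *order* $d$ if it is a sum of functions that each see the embeddings of at most $d$ modalities. For regular graphs with at most $k$ consensus clusters, each of size at least $n/(2k)$, we obtain the following bounds.

| Order $d$ | Best possible squared error |
|---|---|
| $d<\lfloor\log_2k\rfloor$ | no multiple of $\gamma$ suffices |
| $2\log_2k\le d\le k^{o(1)}$ | $k^{3\pm o(1)}\cdot\gamma$ |
| $d=o(\sqrt k)$ | $\omega(k)\cdot\gamma$ |
| $d\ge C\sqrt k$ | $\Theta(k)\cdot\gamma$ |

The first row is elementary, and the second is our main result. It shows that about $\log k$ interacting modalities are enough, but that the gaps must then be almost $k^2$ times larger than unrestricted interaction requires. The lower bound allows arbitrary functions and uses only modalities with two equal clusters and a unique optimal partition. All our results concern representation by eigenvectors. We make no claim about the $k$-means algorithm of Anonymous (2027).

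## 2 RELATED WORK

The unimodal structure theorem is due to Peng et al. (2017) and was strengthened by Macgregor & Sun (2022). Gao et al. (2026) observe that concatenated embeddings can have rank smaller than the number of joint clusters, which is the obstruction in Section 4.1. They use instead a Khatri–Rao product of all views, analyzed for boundedly many views and clusters. We are not aware of an earlier trade-off between the order of interaction and the spectral gap.

Our upper bound relates to interpolation on sparse subsets of the cube. It is classical that degree $\log_2k$ suffices on $k$ points (see Moran & Rashtchian, 2016). Work on population recovery gives such interpolants with magnitude $k^{O(\log k)}$ (Wigderson & Yehudayoff, 2012; Lovett & Zhang, 2015). De et al. (2016) obtain polynomial bounds for approximate interpolation inside a Hamming ball of logarithmic radius. Quantum oracle identification gives constant magnitude at degree $O(\sqrt k)$ (Kothari, 2014).

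We obtain magnitude $O(k)$ at logarithmic degree for every set, which is optimal up to $O(\log^2k)$. This requires cancellation among monomials, since their coefficients in the $0/1$ basis can be forced to have absolute sum $k^{2-\varepsilon}$ (Goaoc et al., 2015).

We borrow three standard tools: symmetrization of polynomials (Nisan & Szegedy, 1994), Agler's interpolation theorem (Agler & McCarthy, 2002), and the block decomposition of the trace norm familiar from low-rank recovery (Recht et al., 2010). The new ingredients are the graphs of Lemma 4.2 and the inequality of Lemma 5.1.

## 3 PRELIMINARIES

All graphs are connected, weighted and regular, have no loops, and share a vertex set $\mathcal V$ of size $n$. We write $\log$ for $\log_2$. The conductance of a set $\mathcal S$ is
$$\Phi(\mathcal S)=\frac{w(\mathcal S,\mathcal V\setminus\mathcal S)}{\min\{\mathrm{vol}(\mathcal S),\mathrm{vol}(\mathcal V\setminus\mathcal S)\}}.$$
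A partition into $j$ non-empty parts is *optimal* if it minimizes the largest conductance of a part. This minimum is $\rho(j)$.

An *instance* consists of graphs $\mathbf G^{(1)},\dots,\mathbf G^{(\ell)}$, each with an optimal partition into $k_i$ clusters, where $2\le k_i<n$. Let $\lambda^{(i)}_1\le\dots\le\lambda^{(i)}_n$ be the eigenvalues of the normalized Laplacian of $\mathbf G^{(i)}$, with orthonormal eigenvectors $\mathbf f^{(i)}_j$. Set
$$F^{(i)}(u)=\big(\mathbf f^{(i)}_1(u),\dots,\mathbf f^{(i)}_{k_i}(u)\big),\qquad \Upsilon_i=\frac{\lambda^{(i)}_{k_i+1}}{\rho_{\mathbf G^{(i)}}(k_i)},\qquad \gamma=\sum_{i=1}^\ell\frac{k_i}{\Upsilon_i}.$$
The consensus clusters $\mathcal C_s$ are the parts of the common refinement of the $\ell$ partitions, and $\mathbf y_s=\mathbf 1_{\mathcal C_s}/\sqrt{|\mathcal C_s|}$.

A vector $\mathbf h\in\mathbb R^{\mathcal V}$ has *order* $d$ if there are real functions $h_I$ such that
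$$\mathbf h(u)=\sum_{I\subseteq[\ell],\ |I|\le d}h_I\big((F^{(i)}(u))_{i\in I}\big)\qquad\text{for all }u\in\mathcal V .$$
The $h_I$ may depend on the instance and need not be continuous. In particular, every entrywise polynomial of degree at most $d$ in the bottom eigenvectors has order $d$.

An instance is *$k$-balanced* if it has at most $k$ consensus clusters, each of size at least $n/(2k)$. Define
$$\Lambda(k,d)=\sup\ \min_{\mathbf h\text{ of order }d}\frac{\|\mathbf y_s-\mathbf h\|^2}{\gamma},$$
where the supremum ranges over all $k$-balanced instances and their consensus clusters. This quantity is non-decreasing in $k$ and non-increasing in $d$. We use the following unimodal result.

**Lemma 3.1** (Macgregor & Sun, 2022, Theorem 1, for regular graphs). *Let $\mathbf P_i$ be the orthogonal projection onto the span of $\mathbf f^{(i)}_1,\dots,\mathbf f^{(i)}_{k_i}$. Every optimal cluster $\mathcal S$ of $\mathbf G^{(i)}$ satisfies $\|\mathbf 1_{\mathcal S}-\mathbf P_i\mathbf 1_{\mathcal S}\|^2\le|\mathcal S|/\Upsilon_i$.*

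## 4 SEPARATING THE CONSENSUS CLUSTERS FROM VECTORS OF LOW ORDER

In this section we construct instances with very large gaps in which a consensus cluster is far from all vectors of order $d$.

### 4.1 Orders Below $\log k$

**Lemma 4.1.** *For every $\ell\ge2$ there are instances with $\ell$ modalities, $2^\ell$ consensus clusters of equal size and arbitrarily small $\gamma$, in which $\|\mathbf y_s-\mathbf h\|^2\ge2^{-\ell}$ for all $s$ and all $\mathbf h$ of order $\ell-1$.*

For $\ell=2$, every linear combination of bottom eigenvectors has squared error at least $1/4$, however large the gaps are. This contradicts Theorem 1(1) of Anonymous (2027). The proof given there equates the span of the modality indicators with the span of the consensus indicators. In this example their dimensions are $3$ and $4$.

### 4.2 A Lower Bound for Every Order

Above order $\log k$ there is no obstruction from rank. The next theorem gives a quantitative one.

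**Theorem 1** (The Lower Bound). *Let $d,t\ge1$ and $m\ge\max\{40d^2,10t\}$ be integers. There is an instance with $tm$ modalities and $k=2(m+1)^t$ consensus clusters of equal size for which the following statements hold:*

1. *Every modality has $k_i=2$, and its optimal partition is unique and is a bisection.*
2. $\displaystyle\gamma\le\frac{22t}{k}\left(\frac{8d^2}{m}\right)^{2t-1}$.
3. *Some consensus cluster satisfies $\|\mathbf y_s-\mathbf h\|^2\ge1/2$ for every $\mathbf h$ of order $d$.*

For fixed $t$, the error is constant although $\gamma=O(d^{4t-2}k^{-3+1/t})$.

Since the functions $h_I$ are arbitrary, the proof needs vertices whose embedding is *exactly* that of the opposite cluster. The following lemma supplies them. It ties these vertices to their own cluster by a long heavy path, which is expensive to cut but has little influence on the eigenvector.

**Lemma 4.2.** *Let $\{\mathcal S_+,\mathcal S_-\}$ be a bisection of $\mathcal V$. Let $a,H$ be positive integers with $a\le n/8$, $H\ge2n/a$ and $H^2\le a$. Partition each $\mathcal S_\pm$ into $K_\pm,T_\pm,J_\pm$ with $|T_\pm|=a$ and $|J_\pm|=2(H-1)$. Then there is a graph in which*

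1. *$\{\mathcal S_+,\mathcal S_-\}$ is the unique optimal two-way partition, and $\Upsilon\ge n/(5a)$;*
2. *$\lambda_2$ is simple and has an eigenvector equal to $1$ on $K_+\cup T_-$ and to $-1$ on $K_-\cup T_+$.*

Applying this to every modality turns our question into one about polynomials. Write $\delta_0$ for the indicator of the origin.

**Lemma 4.3.** *Let $X\subseteq\{0,1\}^\ell$ contain $0$ and be disjoint from $\bar X=\{\mathbf 1-x:x\in X\}$. Let $\nu$ be a non-negative measure on $\{0,1\}^\ell$ of mass at most $0.08$, with $\nu_i:=\nu\{z:z_i=1\}>0$ for all $i$.*

*There is an instance satisfying Theorem 1(1), with $k=2|X|$ consensus clusters of equal size and $\gamma\le\frac{11}k\sum_i\nu_i$. One of its clusters, with normalized indicator $\mathbf y_0$, satisfies for every $d$ and every $\mathbf h$ of order $d$*
$$\|\mathbf y_0-\mathbf h\|^2\ge\min_{\deg p\le d}\Big\{0.9\sum_{x\in X}\big(p(x)-\delta_0(x)\big)^2+\sum_z\nu(z)\big(p(z)-1\big)^2\Big\}.\tag{1}$$

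The last lemma shows that a low-degree polynomial separating the origin from the unit vectors $e_1,\dots,e_m$ is large in mean square on suitable sparse random inputs.

**Lemma 4.4.** *For all $m,d\ge1$ there are a distribution $\pi$ on $\{0,1\}^m$ with $\Pr_\pi[z_i=1]=1/(8d^2)$ for all $i$, and a function $\kappa$ with $\mathbb E_\pi\kappa^2\le(8d^2/m)^2$, such that*
$$p(0)-\frac1m\sum_{i=1}^mp(e_i)=\mathbb E_\pi[\kappa p]\qquad\text{whenever }\deg p\le d.$$

*Proof Sketch of Theorem 1.* Take $X=\{0,e_1,\dots,e_m\}^t$. The $t$-fold product of Lemma 4.4 shows that a polynomial close to $\delta_0$ on $X$ has root mean square $\Omega((m/8d^2)^t)$ under $\pi^{\otimes t}$. A tiny multiple of $\pi^{\otimes t}$ therefore makes the right side of (1) constant. Appendix A contains the complete proofs.

## 5 A STRUCTURE THEOREM OF LOGARITHMIC ORDER

In this section we show that the exponent $3$ arising from Theorem 1 is the true one. Our bounds are summarized as follows.

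**Theorem 2** (Main Theorem). *There is an absolute constant $C$ such that the following statements hold for all integers $k\ge8$ and $d\ge1$:*

1. *$\Lambda(k,d)$ is finite if and only if $d\ge\lfloor\log k\rfloor$.*
2. *If $d\ge2\log k$, then*
$$k^3\cdot2^{-C\sqrt{\log k\,\log d}}\ \le\ \Lambda(k,d)\ \le\ C\left(k+\frac{k^3\log^4k}{d^4}\right).$$
3. *It always holds that $\Lambda(k,d)\ge(k+k^2/d^2)/C$. If $d\ge C\sqrt k$, then $\Lambda(k,d)\le Ck$.*

Thus $\gamma=o(k^{-3})$ guarantees error $o(1)$ at order $\lceil2\log k\rceil$. By Theorem 1, no order $k^{o(1)}$ can relax this condition to $\gamma\le k^{-3+\varepsilon}$ for a fixed $\varepsilon>0$. At order $C\sqrt k$, the condition $\gamma=o(1/k)$ suffices.

### 5.1 Bounded Interpolation on the Cube

**Theorem 3.** *Let $k\ge2$, let $X\subseteq\{\pm1\}^N$ have at most $k$ points, and let $x_0\in X$. For every integer $d\ge2\log k$ there is a polynomial $p$ of degree at most $d$ with $p(x_0)=1$, $p=0$ on $X\setminus\{x_0\}$, and*
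$$\max_{z\in\{\pm1\}^N}|p(z)|\le\min\left\{2k+1,\ 5+\frac{128\,k\ln^2k}{d^2}\right\}.$$

By Lemma 4.4, a point together with $k-1$ of its neighbors requires $\max|p|\ge(k-1)/(8d^2)$. Hence Theorem 3 is optimal up to $O(\log^2k)$ for every $d\ge2\log k$.

The proof rests on a fact about matrices. Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the sum of the singular values. For $0<\eta<1$, put $r(\eta)=\sqrt{(1-\eta)/(1+\eta)}$.

**Lemma 5.1.** *Let $Z_1,\dots,Z_N$ be commuting operators on a Euclidean space of dimension at most $k$, with $Z_i^2=I$ and $\|Z_i\|\le1/r(\eta)$. Let $\Pi=\prod_i(I+Z_i)/2$. If $\eta\le1/\sqrt2$, then $\|\Pi\|\le k$. If $\eta\le1/2$, then $\|\Pi\|\le1+2\eta^2k$.*

Each factor of $\Pi$ is an oblique projection, so multiplying operator norms gives only an exponential bound. We show instead that the *trace norm* of the partial products never increases.

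The next lemma converts such bounds into polynomials. It is a case of Agler's theorem followed by truncation of a power series, and we include its proof for completeness.

**Lemma 5.2.** *Let $X\subseteq\{\pm1\}^N$, $\varphi\in\mathbb R^X$, $0<r<1$ and $B>0$. Let $Z_i$ be multiplication by the $i$-th coordinate on $\mathbb R^X$. Suppose that multiplication by $\varphi$ has norm at most $B$ in every inner product for which all $\|Z_i\|\le1/r$. Then for every $d$ there is a polynomial $q$ of degree at most $d$ with $|q-\varphi|\le\varepsilon$ on $X$ and $|q|\le B+\varepsilon$ on $\{\pm1\}^N$, where $\varepsilon=Br^{d+1}/(1-r)$.*

### 5.2 From Polynomials to Eigenvectors

Let $B(k,d)\in[1,\infty]$ be the least bound on $\max|p|$ that can be guaranteed for the interpolation problem of Theorem 3, over all $N$, $X$ and $x_0$. Thresholding the vectors of Lemma 3.1 and substituting them into $p$ gives the following result.

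**Lemma 5.3.** *It holds that $\Lambda(k,d)\le4k\,(B(k,d)+1)^2$.*

In particular, every consensus cluster of a $k$-balanced instance has a vector $\mathbf h$ of order $\lceil2\log k\rceil$ with
$$\|\mathbf y_s-\mathbf h\|^2\le16k(k+1)^2\sum_{i=1}^\ell\frac{k_i}{\Upsilon_i}.$$
Appendix B contains the complete proofs for this section.

## 6 CONCLUSIONS

For regular graphs with balanced consensus clusters, a multi-modal structure theorem needs interactions among $\Theta(\log k)$ modalities. The loss is $k^{3\pm o(1)}$ from order $2\log k$ through every order $k^{o(1)}$, and it becomes linear in $k$ at order $\Theta(\sqrt k)$. We have not determined the exponent of the loss for $\lfloor\log k\rfloor\le d<2\log k$, or for $d=k^\alpha$ with $0<\alpha<1/2$.

## REFERENCES

Jim Agler and John E. McCarthy. *Pick Interpolation and Hilbert Function Spaces*. American Mathematical Society, 2002.

Anonymous. Recovering consensus in multi-modal graphs: Provable multi-modal spectral clustering. Under review at ICLR, 2027.

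Robert Beals, Harry Buhrman, Richard Cleve, Michele Mosca, and Ronald de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48(4), 2001.

Anindya De, Michael Saks, and Sijian Tang. Noisy population recovery in polynomial time. In *FOCS*, 2016.

Siyi Gao, Zachary Lubberts, and Marianna Pensky. KRAFTY: Khatri-Rao framework for joint cluster recovery. arXiv:2603.04608, 2026.

Xavier Goaoc, Jiří Matoušek, Pavel Paták, Zuzana Safernová, and Martin Tancer. Simplifying inclusion–exclusion formulas. *Combinatorics, Probability and Computing*, 24(2), 2015.

Robin Kothari. An optimal quantum algorithm for the oracle identification problem. In *STACS*, 2014.

Shachar Lovett and Jiapeng Zhang. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. In *STOC*, 2015.

Peter Macgregor and He Sun. A tighter analysis of spectral clustering, and beyond. In *ICML*, 2022.

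Shay Moran and Cyrus Rashtchian. Shattered sets and the Hilbert function. In *MFCS*, 2016.

Noam Nisan and Mario Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

Richard Peng, He Sun, and Luca Zanetti. Partitioning well-clustered graphs: Spectral clustering works! *SIAM Journal on Computing*, 46(2), 2017.

Benjamin Recht, Maryam Fazel, and Pablo A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3), 2010.

Marcel Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresbericht der Deutschen Mathematiker-Vereinigung*, 23, 1914.

Avi Wigderson and Amir Yehudayoff. Population recovery and partial identification. In *FOCS*, 2012.

## APPENDIX

## A OMITTED DETAILS FOR SECTION 4

### A.1 Proof of Lemma 4.1

Let $\mathcal V=\{0,1\}^\ell\times[M]$ for any $M\ge1$. In $\mathbf G^{(i)}$, join two vertices with weight $1$ if their $i$-th bits agree, and with weight $\varepsilon<4/n^2$ otherwise. The cut along bit $i$ has weight less than $1$, and every other cut has weight at least $1$. Being a bisection, it is the unique optimal partition.

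The combinatorial Laplacian has eigenvalues $0$, $\varepsilon n$ and, with multiplicity $n-2$, $(1+\varepsilon)n/2$. Hence $\gamma\to0$ as $\varepsilon\to0$. The second eigenvector is proportional to $(-1)^{x_i}$, so $F^{(i)}$ depends only on bit $i$.

The unit vector $(-1)^{x_1+\dots+x_\ell}/\sqrt n$ is therefore orthogonal to all vectors of order $\ell-1$. Its squared inner product with each $\mathbf y_s$ is $2^{-\ell}$. □

### A.2 Proof of Lemma 4.2

**Construction.** Let $b=|K_\pm|$. Since $H\ge16$, we have $2H\le H^2\le a$. Thus $b\ge n/2-2a\ge2a$, and also $b<n/2$.

Divide each $\mathcal S_\pm$ into *blocks*: $B^\pm_0=K_\pm$, pairs $B^\pm_1,\dots,B^\pm_{H-1}$ partitioning $J_\pm$, and $B^\pm_H=T_\pm$. Put $\phi_j=1-2j/H$ for $0\le j\le H$, and
$$I_j=\frac1b\Big(a+2\sum_{i=1}^j\phi_i\Big)=\frac1b\Big(a+\frac{2j(H-1-j)}H\Big)\qquad(0\le j<H).$$
Then $I_j\ge a/b$ and $I_0=I_{H-1}=a/b$.

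A *link* of weight $w$ between two blocks is a complete bipartite graph of total weight $w$, spread evenly over its edges. We add

- a link of weight $HI_j/2\ge n/b>2$ between $B^\pm_j$ and $B^\pm_{j+1}$, for $0\le j<H$;
- a link of weight $1$ between $T_+$ and $K_-$, and another between $T_-$ and $K_+$;
- a link of weight $w_*=(1-a/b)/2$ between $K_+$ and $K_-$.

Vertices in a block have equal degree, and each block has at least two vertices. We can therefore add a uniformly weighted clique on each block so that all degrees equal some $\Delta$. Take $\Delta$ large enough that every clique edge has weight at least $3$.

**The optimal partition.** The cut $\{\mathcal S_+,\mathcal S_-\}$ has weight $2+w_*<5/2$. A cut that splits a block has weight at least $3$. The links of the first two kinds form a cycle through all blocks, so any remaining cut contains at least two of them. Its weight exceeds $3$ unless the cycle links it contains are exactly the two unit links.

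Hence $\{\mathcal S_+,\mathcal S_-\}$ is the unique minimum cut. As it is a bisection, it is the unique optimal partition, and $\rho(2)<5/(\Delta n)$.

**The eigenvector.** Let $L$ be the combinatorial Laplacian. It preserves the space of vectors that are constant on blocks, and hence also the orthogonal complement of that space. Let $f=\pm\phi_j$ on $B_j^\pm$. The unit links join blocks on which $f$ agrees, so
$$\sum_{u\in K_+}(Lf)(u)=I_0+2w_*=1,\qquad\sum_{u\in T_+}(Lf)(u)=-I_{H-1}=-\frac ab,$$
$$\sum_{u\in B_j^+}(Lf)(u)=I_j-I_{j-1}=\frac{2\phi_j}b\qquad(0<j<H).$$
The other side is symmetric. Therefore $Lf=f/b$.

**The gap.** On vectors with mean zero on every block, the cliques alone give Rayleigh quotient at least $6$. Now let $g$ be constant on blocks and zero on $K_+\cup K_-$. The unit links contribute
$$g(T_+)^2+g(T_-)^2=\frac1a\sum_{u\in T_+\cup T_-}g(u)^2$$
to $g^\top Lg$. Let $\mathcal E_\pm$ be the contribution of the path inside $\mathcal S_\pm$. Its links have weight at least $2$, so Cauchy–Schwarz gives $g(B_j^\pm)^2\le H\mathcal E_\pm/2$. Thus
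$$\sum_{u\in J_\pm}g(u)^2\le H^2\mathcal E_\pm\le a\,\mathcal E_\pm .$$

The Rayleigh quotient is consequently at least $1/a$ on a subspace of codimension two. So the third eigenvalue of $L$ is at least $1/a>1/b$. It follows that $f$ spans the second eigenspace, and that
$$\Upsilon\ge\frac{1/(a\Delta)}{5/(\Delta n)}=\frac n{5a}.\qquad\square$$

### A.3 Proof of Lemma 4.3

Fix $H=\lceil2k/\min_i\nu_i\rceil$ and let $M$ be large. Take $\mathcal V=(X\cup\bar X)\times[M]$ and $\mathcal C_x=\{x\}\times[M]$. Inside $\mathcal C_0$, choose pairwise disjoint sets $W_z$ of size $\lceil\nu(z)M\rceil$ for $z\in\{0,1\}^\ell$, and $J$ of size $2(H-1)$. Let $U_0$ be the rest of $\mathcal C_0$, and let $U_x=\mathcal C_x$ for $x\in X\setminus\{0\}$. For large $M$, every $U_x$ has at least $0.9M$ vertices.

For modality $i$, apply Lemma 4.2 with
$$\mathcal S_+=\{(x,j):x_i=0\},\qquad T_+=\bigcup_{z:\,z_i=1}W_z,\qquad J_+=J.$$
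Let $\mathcal S_-,T_-,J_-$ be their images under $(x,j)\mapsto(\mathbf 1-x,j)$. The size $a_i=|T_+|$ satisfies $\nu_iM\le a_i\le\nu_iM+2^\ell$, so the hypotheses of that lemma hold for large $M$. The consensus clusters are the sets $\mathcal C_x$, and
$$\gamma\le\sum_i\frac{10a_i}{kM}\le\frac{11}k\sum_i\nu_i .$$

The first eigenvector of modality $i$ is constant. The second is a fixed multiple of a vector that equals $(-1)^{x_i}$ on $U_x$ and $(-1)^{z_i}$ on $W_z$. Any function of $d$ bits is a polynomial of degree at most $d$. So for each $\mathbf h$ of order $d$ there is a polynomial $p$ of degree at most $d$ such that $\sqrt M\,\mathbf h$ equals $p(x)$ on $U_x$ and $p(z)$ on $W_z$. Summing $(\mathbf y_0-\mathbf h)^2$ over these sets gives (1). □

### A.4 Proof of Lemma 4.4

We use the interpolation formula of Riesz (1914). For every $D\ge1$ there are reals $a_1,\dots,a_{2D}$, all non-zero and with $\sum_j|a_j|=D$, such that every trigonometric polynomial $S$ of degree at most $D$ satisfies
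$$S'(0)=\sum_{j=1}^{2D}a_jS(\alpha_j),\qquad\alpha_j=\frac{(2j-1)\pi}{2D}.$$
Take $D=2d$ and $s_j=\sin\alpha_j$. Then $|s_j|\ge\sin\alpha_1\ge1/D$.

Let $Q(\theta)$ be the expectation of $p$ on independent Bernoulli$(\theta)$ bits. It is a polynomial of degree at most $d$, with $Q(0)=p(0)$ and $Q'(0)=\sum_i(p(e_i)-p(0))$. Applying the formula to $S(\alpha)=(Q(\sin^2\alpha)-Q(0))/\sin\alpha$ gives
$$Q'(0)=\sum_j\frac{a_j}{s_j}Q(s_j^2)-c\,Q(0),\qquad\text{where }c=\sum_j\frac{a_j}{s_j}\text{ and }|c|\le D^2.$$

Put $\omega_j=|a_j|/(2D^3s_j^2)$ and $\omega_0=1-\sum_{j\ge1}\omega_j\ge1/2$. The distribution $\pi$ returns the origin with probability $\omega_0$, and independent Bernoulli$(s_j^2)$ bits with probability $\omega_j$. Each bit equals $1$ with probability $\sum_{j\ge1}\omega_js_j^2=1/(8d^2)$. By the Cauchy–Schwarz and Jensen inequalities,
$$Q'(0)^2\le\Big(\sum_{j\ge1}\frac{a_j^2}{s_j^2\omega_j}+\frac{c^2}{\omega_0}\Big)\mathbb E_\pi p^2\le4D^4\,\mathbb E_\pi p^2=64d^4\,\mathbb E_\pi p^2 .$$
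So the functional $p\mapsto-Q'(0)/m$ has norm at most $8d^2/m$ on the polynomials of degree at most $d$ in $L^2(\pi)$. Let $\kappa$ be the vector representing it. □

### A.5 Proof of Theorem 1

Let $\beta=8d^2/m\le1/5$. Apply Lemma 4.3 with
$$X=\{0,e_1,\dots,e_m\}^t,\qquad\nu=2\beta^{2t}\,\pi^{\otimes t}.$$
The sets $X$ and $\bar X$ are disjoint because $m\ge3$, and $\nu$ has mass at most $0.08$. Moreover $\sum_i\nu_i=tm\cdot2\beta^{2t}/(8d^2)=2t\beta^{2t-1}$. This proves the first two statements.

Let $\psi\in\mathbb R^X$ be the $t$-th tensor power of the function equal to $1$ at $0$ and to $-1/m$ at each $e_i$. Then
$$\psi(0)=1,\qquad\sum_x\psi(x)=0,\qquad\|\psi\|^2=(1+1/m)^t\le e^{0.1}.$$
Applying Lemma 4.4 to each group of $m$ variables gives $\sum_x\psi(x)p(x)=\mathbb E_{\pi^{\otimes t}}[\kappa^{\otimes t}p]$ for monomials of degree at most $d$. By linearity this holds for all $p$ of degree at most $d$. Hence
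$$1=\sum_{x\in X}\psi(x)\big(\delta_0(x)-p(x)\big)+\mathbb E_{\pi^{\otimes t}}\big[\kappa^{\otimes t}\,(p-1)\big].$$

Let $E(p)$ be the expression in braces in (1). Since $\mathbb E[(\kappa^{\otimes t})^2]\le\beta^{2t}$, Cauchy–Schwarz gives
$$1\le\Big(\frac{e^{0.1}}{0.9}+\frac12\Big)E(p)\le2E(p).$$
This proves the third statement. □

## B OMITTED DETAILS FOR SECTION 5

### B.1 Proof of Lemma 5.1

Fix $Z=Z_i$. Let $u,v$ be unit vectors with $Zu=u$, $Zv=-v$ and $c=\langle u,v\rangle\ge0$. Since $Z(u-v)=u+v$,
$$\frac{1+c}{1-c}\le\|Z\|^2\le\frac{1+\eta}{1-\eta},$$
so $c\le\eta$. Let $P$ be the orthogonal projection onto $\ker(Z-I)$, and $P^\perp=I-P$. We have shown that
$$\|Pv\|\le\eta\|v\|\quad\text{and}\quad\|P^\perp v\|\ge\sqrt{1-\eta^2}\,\|v\|\qquad\text{for }v\in\ker(Z+I).\tag{2}$$
The same holds for $Z^\top$, with the orthogonal projection $R$ onto $\ker(Z^\top-I)$ in place of $P$.

Let $Y$ commute with $Z$, and write $Y=Y_++Y_-$ with $Y_\pm=(I\pm Z)Y/2$. The range of $Y_\pm$ lies in $\ker(Z\mp I)$. By commutativity, the range of $Y_\pm^\top$ lies in $\ker(Z^\top\mp I)$. In particular $Y_+=PY_+R$. Applying (2) on both sides of $Y_-$ gives, for every singular value,
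$$\sigma_j(PY_-R)\le\eta^2\sigma_j(Y_-),\qquad\sigma_j(P^\perp Y_-R^\perp)\ge(1-\eta^2)\,\sigma_j(Y_-).$$

The operator $PYR+P^\perp YR^\perp$ is the average of $Y$ and $(2P-I)Y(2R-I)$, so its trace norm is at most $\|Y\|_1$. Its two summands have orthogonal ranges, as do their transposes. Therefore
$$\|Y\|_1\ge\|Y_++PY_-R\|_1+\|P^\perp Y_-R^\perp\|_1\ge\|Y_+\|_1+(1-2\eta^2)\|Y_-\|_1.\tag{3}$$
From $Y_+=PYR-PY_-R$ we also get
$$\|Y_+\|\le\|Y\|+\eta^2\|Y_-\|_1.\tag{4}$$

Start with $Y=I$, whose trace norm is at most $k$. Replace $Y$ by $Y_+$ for $Z_1,\dots,Z_N$ in turn, which ends at $\Pi$. If $\eta^2\le1/2$, then (3) gives $\|\Pi\|\le\|\Pi\|_1\le k$. If $\eta\le1/2$, then by (3) the discarded parts $Y_-$ have trace norms summing to at most $2k$. Now (4) gives $\|\Pi\|\le1+2\eta^2k$. □

### B.2 Proof of Lemma 5.2

We first find positive semidefinite matrices $\Gamma_i$ such that
$$B^2-\varphi(x)\varphi(y)=\sum_{i=1}^N(1-r^2x_iy_i)\,\Gamma_i(x,y)\qquad(x,y\in X).\tag{5}$$
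The right sides form a convex cone. It is closed, because the diagonal of the sum bounds every $\Gamma_i$. If the left side is outside this cone, separation gives a symmetric $K$ with
$$K\succeq r^2Z_iKZ_i\ \text{ for all }i,\qquad\varphi^\top K\varphi>B^2\,\mathbf 1^\top K\mathbf 1.$$
Using the first inequality twice gives $K\succeq r^4K$, so $K\succeq0$. Adding a small multiple of $I$ makes $K$ positive definite and preserves both inequalities. In the inner product $K$, all $\|Z_i\|\le1/r$, while multiplication by $\varphi$ stretches $\mathbf 1$ by more than $B$. This contradiction proves (5).

Write $\Gamma_i(x,y)=\langle u_i(x),u_i(y)\rangle$ and $u(x)=\bigoplus_iu_i(x)$. Let $D(z)$ multiply the $i$-th summand by $z_i$. By (5), the families $(B,\,rD(x)u(x))$ and $(\varphi(x),\,u(x))$, indexed by $x\in X$, have the same Gram matrix. So some orthogonal matrix
$$O=\begin{pmatrix}\alpha&b^\top\\c&A\end{pmatrix}$$
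maps the first family to the second. For any $z\in\{\pm1\}^N$, define
$$\tilde u(z)=B\,(I-rAD(z))^{-1}c,\qquad\Psi(z)=B\alpha+r\,b^\top D(z)\tilde u(z).$$
Then $\tilde u=u$ and $\Psi=\varphi$ on $X$. For every $z$, the matrix $O$ maps $(B,\,rD(z)\tilde u(z))$ to $(\Psi(z),\,\tilde u(z))$. Comparing norms gives $|\Psi(z)|\le B$.

Finally,
$$\Psi(z)=B\alpha+B\sum_{j\ge1}r^j\,b^\top D(z)\big(AD(z)\big)^{j-1}c.$$
The $j$-th term is a polynomial of degree at most $j$ and has magnitude at most $Br^j$. Keeping the terms with $j\le d$ gives $q$. □

### B.3 Proof of Theorem 3

For $x\in X$, multiplication by the indicator $\delta_x$ equals $\prod_i(I+x_iZ_i)/2$. By Lemma 5.1, we may apply Lemma 5.2 to $\varphi=\delta_x$ with either of the following choices.

**(a)** Take $\eta=1/\sqrt2$, so that $r=\sqrt2-1$, and take $B=k$. For $d\ge2\log k$ we have $r^d\le k^{-5/2}$. Since $r/(1-r)=1/\sqrt2$, this gives $k\varepsilon\le1/\sqrt{2k}\le1/2$.

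**(b)** If $d\ge8\ln k$, take $\eta=\max\{4\ln k/d,\ 1/k\}\le1/2$ and $B=1+2\eta^2k$. Then $r=r(\eta)\le e^{-\eta}$ and $r/(1-r)\le1/\eta$. Hence
$$k\varepsilon\le k\,(1/\eta+2\eta k)\,k^{-4}\le2k^{-2}\le1/2.$$

In either case, let $q_x$ be the resulting polynomials. The matrix $Q=(q_x(y))_{x,y\in X}$ differs from $I$ by a matrix with absolute row sums at most $1/2$. So $Q^{-1}$ exists and has absolute row sums at most $2$. The polynomial
$$p=\sum_{x\in X}Q^{-1}(x_0,x)\,q_x$$
equals $\delta_{x_0}$ on $X$, and $|p|\le2(B+\varepsilon)\le2B+1$ on the cube.

Choice (a) gives $2k+1$, and choice (b) gives at most $5+64k\ln^2k/d^2$. When $d<8\ln k$, the second bound in the theorem follows from the first. □

### B.4 Proof of Lemma 5.3

Use one coordinate for each pair $(i,\mathcal S)$, where $\mathcal S$ is an optimal cluster of modality $i$. Define sign vectors $x(u)$ and $z(u)$ by
$$x_{i,\mathcal S}(u)=1\iff u\in\mathcal S,\qquad z_{i,\mathcal S}(u)=1\iff(\mathbf P_i\mathbf 1_{\mathcal S})(u)\ge\tfrac12 .$$
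The set $X=\{x(u):u\in\mathcal V\}$ has one point for each consensus cluster. By Lemma 3.1, the two vectors differ in coordinate $(i,\mathcal S)$ for at most $4|\mathcal S|/\Upsilon_i$ vertices. So $z(u)\ne x(u)$ for at most $4n\sum_i1/\Upsilon_i\le2n\gamma$ vertices.

Let $p$ interpolate on $X$ the indicator of the point representing $\mathcal C_s$, with degree at most $d$ and $|p|\le B(k,d)$. Put $\mathbf h(u)=p(z(u))/\sqrt{|\mathcal C_s|}$. Each $z_{i,\mathcal S}(u)$ is a function of $F^{(i)}(u)$, so $\mathbf h$ has order $d$. It agrees with $\mathbf y_s$ wherever $z(u)=x(u)$. Therefore
$$\|\mathbf y_s-\mathbf h\|^2\le\frac{2n\gamma\,(B(k,d)+1)^2}{|\mathcal C_s|}\le4k\,(B(k,d)+1)^2\,\gamma.\qquad\square$$

### B.5 Proof of Theorem 2

When bounding $B(k,d)$, we may assume that $|X|\ge2$ and $N\le|X|-1$. To see this, select coordinates one at a time, each increasing the number of distinct projections of $X$, and ignore the rest.

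**First statement.** If $d<\lfloor\log k\rfloor$, apply Lemma 4.1 with $\ell=d+1$.

Conversely, every function on $X$ has an interpolant of degree at most $\lfloor\log|X|\rfloor$, by the following standard induction. Split $X$ along a non-constant coordinate and interpolate on the larger part. Correct the values on the smaller part by an interpolant for that part, multiplied by its degree-one indicator. Only finitely many sets $X$ have $N<k$. So $B(k,\lfloor\log k\rfloor)$ is finite, and Lemma 5.3 applies.

**Third statement, lower bound.** Let $m=\lfloor k/2\rfloor-1\ge3$ and $k'=2(m+1)\in\{k-1,k\}$. Apply Lemma 4.3 with $X=\{0,e_1,\dots,e_m\}$ and with mass $\mu=0.08/m$ on each $e_i$. Whatever the degree of $p$, the terms of (1) at each $e_i$ sum to at least $0.9\mu/(0.9+\mu)$. The error is thus at least $0.07$, while $\gamma\le0.88/k'$. Hence
$$\Lambda(k,d)\ge(k-1)/13\qquad\text{for every }d.\tag{6}$$
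If $m\ge40d^2$, Theorem 1 with $t=1$ gives $\Lambda(k,d)\ge k'm/(352d^2)=\Omega(k^2/d^2)$. Otherwise $k^2/d^2=O(k)$, and (6) suffices.

**Third statement, upper bound.** Kothari (2014) shows that an unknown member of a known set $X\subseteq\{\pm1\}^N$ with $N<|X|$ can be identified with probability at least $2/3$ using
$$O\left(\sqrt{\frac{N\log|X|}{1+\log(N/\log|X|)}}\right)$$
quantum queries. This is $O(\sqrt k)$ for $N<|X|\le k$.

The output probabilities of a $T$-query algorithm are polynomials of degree at most $2T$ (Beals et al., 2001). We thus obtain polynomials $q_x$, $x\in X$, of degree $O(\sqrt k)$ that are non-negative and sum to $1$ on the cube, with $q_x(x)\ge2/3$.

The matrix $P(y,x)=q_x(y)$ satisfies $\|I-P\|_{\infty\to\infty}\le2/3$. So $c=P^{-1}\delta_{x_0}$ has entries in $[-3,3]$. The polynomial $\sum_xc_xq_x$ equals $\delta_{x_0}$ on $X$ and is bounded by $3$ on the cube. Lemma 5.3 gives $\Lambda(k,d)\le64k$ for $d\ge C\sqrt k$.

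**Second statement.** The upper bound follows from Theorem 3 and Lemma 5.3.

For the lower bound, put $L=\log k$ and $D=\log d\ge1$. If $D>L/400$, the claimed bound is at most $k^{3-C/20}$, and it follows from (6) once $C\ge80$. Otherwise let
$$t=\big\lceil\sqrt{L/D}\,\big\rceil,\qquad m=\big\lfloor(k/2)^{1/t}\big\rfloor-1 .$$
Then $L/t\ge\sqrt{LD}/2\ge10D$, so $m\ge k^{1/t}/4\ge d^{10}/4\ge40d^2$. Also $t\le L\le d$, so $m\ge10t$.

The instance of Theorem 1 has $2(m+1)^t$ equal consensus clusters, a number between $k/4^t$ and $k$. It is therefore $k$-balanced, and
$$\Lambda(k,d)\ge\frac{k}{44t\cdot4^t}\left(\frac{k^{1/t}}{32d^2}\right)^{2t-1}=k^3\cdot2^{-O(L/t+tD)}=k^3\cdot2^{-O(\sqrt{LD})}.\qquad\square$$
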